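\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\veps{\varepsilon}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\DeclareMathOperator{\dist}{dist}

\title{Critical cases for stability of equilibria\\ of randomly perturbed maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the linear part decides the stability in probability of a common
equilibrium of i.i.d.\ random maps in $\R^d$. The linear part is an invertible random
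matrix with a finite second logarithmic moment, and no irreducibility is assumed. The
remainder is continuous, possibly random, and quadratically bounded, with the same moment
condition on the bound. We prove that a zero top Lyapunov exponent forces instability for
every such remainder, unless the matrices act isometrically on a nonzero invariant subspace
modulo the contracted one. In this exceptional case, both stability and instability occur
for suitable random remainders. The second moment cannot be replaced by a moment of lower
order.
\end{abstract}

\section{Introduction}\label{sec.intro}

By Lyapunov's theorem on the first approximation, the stability of a fixed point of a map
is decided by its linear part, unless the spectral radius equals one. In this critical
case the answer depends on the nonlinear terms. The corresponding theory for stochastic
equations goes back to Khasminskii \cite{Kha}. For the difference equation
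\begin{equation}\label{model}
x_n=M_nx_{n-1}+q(x_{n-1}),\qquad q(x)=O(|x|^2),
\end{equation}
with independent copies $M_n$ of a random matrix $M$ and a continuous $q$, Hitczenko and
Medvedev \cite[Theorem~2.2]{HM} showed that $\E\log\|M\|<0$ is sufficient for stability
in probability. We ask for conditions that are also necessary, and for a list of the
critical cases.

The scalar equation suggests what to expect. Near the origin, $\log|x_n|$ is almost a
random walk with mean step $\E\log|M|$. If the mean is zero and the variance is positive,
the walk moves a distance of order $L$ in $L^2$ steps. At the level $|x|=e^{-L}$, the
nonlinearity changes each step by an amount exponentially small in $L$. One therefore
expects instability whatever $q$ is, so that the only critical case should be $|M|\equiv1$.

For $d\ge2$ this reasoning fails, because the quadratic term produced by one coordinate
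may exceed another coordinate. For instance, let $\log a$ and $b$ be independent symmetric
signs, and consider
\begin{equation}\label{pair}
M=\begin{pmatrix}a&b\\0&1\end{pmatrix},\qquad
M^{\top}=\begin{pmatrix}a&0\\b&1\end{pmatrix}.
\end{equation}
Both linear equations are unstable, and all their Lyapunov exponents vanish. We will see
that the first remains unstable under every quadratically small perturbation, while the
second can be stabilized by a random perturbation of this size.

Let $\gamma$ be the top Lyapunov exponent of $(M_n)$ \cite{FKe}. It is known that
$\gamma<0$ implies stability; see Ruelle \cite{Rue} and, under weak regularity
assumptions, Evstigneev, Pirogov, and Schenk-Hopp\'e \cite{EPS}. Repulsion due to positive
exponents was studied for randomly switched vector fields by Bena\"im and Strickler
\cite{BS,Str}. The case $\gamma=0$ was treated by Baxendale \cite{Bax} for diffusions
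under nondegeneracy assumptions, and by Gharaei and Homburg \cite{GH} for interval
diffeomorphisms. Guerini and Peters \cite{GP} studied normality of random compositions of
holomorphic germs, including the case of vanishing exponents. For linear equations, the
role of isometric and completely reducible actions is known from the work of Bougerol
\cite{Bou} and of Aoun and Sert \cite{AS}.

In this paper, we classify all invertible random matrices with a finite second logarithmic
moment. We allow continuous nonlinearities that are random along with the matrix, with a
similar moment condition. Theorem~\ref{thm.main} says exactly when the origin is stable
for all of them, for none, or for some but not all. The main new point is the case
$\gamma=0$, which we treat without irreducibility, nondegeneracy, or smoothness
assumptions. As a consequence, if such a matrix has, with positive probability, no
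eigenvalue on the unit circle, then $\gamma<0$ is necessary and sufficient for stability
of each individual equation \eqref{model}.

We state the classification in \S\ref{sec.stability}. Instability is proved in
\S\ref{sec.instability}, using estimates for products of random matrices that are derived
in \S\ref{sec.linear}. In \S\ref{sec.stabilization} we construct a stabilizing
nonlinearity in the critical case. The examples in \S\ref{sec.examples} include one
showing that the order of the moment is optimal.

\section{Stochastic stability}\label{sec.stability}

We study the equation
\begin{equation}\label{nmap}
x_n=F_n(x_{n-1}):=M_nx_{n-1}+q_n(x_{n-1}),\quad n\ge1,
\end{equation}
with nonrandom $x_0\in\R^d$. Here $(M_n,q_n,H_n)$ are independent copies of a triple
$(M,q,H)$, which consists of a random matrix, a random continuous map $q:\R^d\to\R^d$, and
a random variable $H\ge e$, such that
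\begin{equation}\label{quad}
\|M\|\le H,\qquad |q(x)|\le H|x|^2\quad\mbox{for }|x|\le 1/H .
\end{equation}
We use the Euclidean norm and its operator norm. Our standing assumption is
\begin{equation}\label{moment}
M\mbox{ is a.s.\ invertible},\qquad \E\log^2N(M)<\infty,\qquad
N(M):=\max\{\|M\|,\|M^{-1}\|\}.
\end{equation}
We call $q$ \emph{admissible} if \eqref{quad} holds with $\E\log^2H<\infty$. In
particular, every nonrandom continuous $q(x)=O(|x|^2)$ is admissible. Below, $(\cF_n)$ is
the natural filtration, and $c,C$ are positive constants that may change from line to line.

\begin{df}(cf.~\cite{Kha,HM})
The origin is \emph{stable in probability} if
$\P\{\sup_n|x_n|>\veps\}\to0$ as $x_0\to0$, for each $\veps>0$.
\end{df}

Write $S_{n,k}=M_n\cdots M_{k+1}$, $S_{n,n}=I$, $S_n=S_{n,0}$, and
$\gamma=\lim n^{-1}\E\log\|S_n\|$. A nonrandom subspace is \emph{invariant} if $M$ maps it
into itself a.s. Put
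$$
V=\Big\{v\in\R^d:\ \limsup_{n\to\infty} n^{-1}\log|S_nv|<\gamma\ \mbox{ a.s.}\Big\}.
$$
We use the following result of Furstenberg and Kifer \cite[\S3]{FKi} and Hennion
\cite{Hen}. If $\E\log N(M)<\infty$, then $V$ is a proper invariant subspace, the top
exponent of $M|_V$ is less than $\gamma$ when $V\ne\{0\}$, and
\begin{equation}\label{FKH}
n^{-1}\log\dist(S_nv,V)\to\gamma\quad\mbox{a.s., for every }v\notin V.
\end{equation}

\begin{df}\label{df.neutral}
The random matrix $M$ is \emph{neutral} if $\gamma=0$ and there are an invariant subspace
$W\supsetneq V$ and a nonrandom inner product on $W/V$ that $M$ preserves a.s.
\end{df}

\begin{thm}\label{thm.main}
Suppose $M$ satisfies \eqref{moment}.
\begin{enumerate}
\item[(a)] If $\gamma<0$, then the origin is stable in probability for every admissible $q$.
\item[(b)] If $\gamma\ge0$ and $M$ is not neutral, then the origin is not stable in
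probability for any admissible $q$. Moreover, for each admissible $q$ there is
$\beta\in(0,1)$ such that
\begin{equation}\label{escape}
\lim_{\veps\to0}\ \inf_{x_0\in\cC}\P\Big\{\sup_{n\ge0}|x_n|>\veps\Big\}=1,\qquad
\cC:=\{x:\ 0<|x|\le\dist(x,V)^{1-\beta}\}.
\end{equation}
\item[(c)] If $M$ is neutral, then the origin is stable in probability for some admissible
$q$, and is not stable in probability for another.
\end{enumerate}
\end{thm}

\begin{rem}
For every $v\notin V$, the set $\cC$ contains $tv$ for all small $t\ne0$. If $V=\{0\}$,
it is the punctured unit ball.
\end{rem}

\begin{rem}
The nonlinearities in (c) are random, and this cannot be avoided in general
(Example~\ref{ex.sign}). The stabilizing one depends on $M$ and on auxiliary independent
variables. It is continuous, and we do not claim that it can be chosen smooth. If $N(M)$
is bounded, both satisfy \eqref{quad} with a constant $H$.
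\end{rem}

A constant invertible matrix is neutral exactly when its spectral radius is one, so
Definition~\ref{df.neutral} extends Lyapunov's critical case. A neutral matrix a.s.\ has
an eigenvalue of modulus one. This gives the following criterion.

\begin{cor}\label{cor.iff}
Suppose $M$ satisfies \eqref{moment} and is not neutral. For example, suppose that with
positive probability it has no eigenvalue of modulus one. Then, for each admissible $q$,
the origin is stable in probability if and only if $\gamma<0$.
\end{cor}

Part (a) is known (cf.~\cite[Theorem~2 and Remark~3]{EPS}), and we recall the argument
for completeness. It needs only \eqref{quad} and $\E\log H<\infty$, and not
invertibility, so it covers \cite[Theorem~2.2]{HM}. We first check that \eqref{quad} is
preserved under composition.

\begin{lem}\label{lem.compose}
For $m\ge1$, the map $F_m\circ\dots\circ F_1$ satisfies \eqref{quad} with linear part
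$S_m$ and constant $H'=(H_1\cdots H_m)^5$. If $|x_0|\le1/H'$, then
$\max_{k\le m}|x_k|\le H'|x_0|$.
\end{lem}

\begin{proof}
If $|x_0|\le1/H'$, induction gives $|x_{k-1}|\le1/H_k$ and
$|x_k|\le(H_1\cdots H_k)^2|x_0|$ for $k\le m$. Hence
$$
|x_m-S_mx_0|\le\sum_{k=1}^m\|S_{m,k}\|H_k|x_{k-1}|^2
\le m(H_1\cdots H_m)^4|x_0|^2\le H'|x_0|^2 .
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a)]
Choose $m$ with $\E\log\|S_m\|<0$, and then $t\in(0,1)$ with $\E\log(\|S_m\|+t)<0$. Let
$M_j',H_j'$ correspond to the $j$th block of $m$ maps, and put
$P_j=\prod_{i\le j}(\|M_i'\|+t)$. By the law of large numbers,
$R=\sup_{j\ge0}H'_{j+1}P_j$ is a.s.\ finite. On the event $\{R|x_0|\le t\}$, induction
gives $|x_{jm}|\le P_j|x_0|$ for all $j$, and so $\sup_n|x_n|\le R|x_0|$.
\end{proof}

Parts (b) and (c) use a standard change of time (cf.~\cite[\S2]{AS}). Let
$G\subset GL_d(\R)$ be the Zariski closure of the semigroup generated by the support of
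$M$. It is a group. Its Zariski identity component $G^0$ is a normal subgroup of finite
index and an irreducible algebraic set. We call the law of $M$ \emph{reduced} if
$$
\P\{M=I\}>0\quad\mbox{and}\quad G=G^0 .
$$
This property passes to invariant subspaces, quotients, transposes, and the products $S_m$.

Put $\tau_0=0$. According to an independent fair coin, let $\tau_{j+1}$ be either $\tau_j$
or the first $n>\tau_j$ with $S_n\in G^0$. Since $G/G^0$ is finite, $\tau_1$ has an
exponential tail. The law of $S_{\tau_1}$ is reduced, with group $G^0$. By
Lemma~\ref{lem.compose} and Wald's identities, $(x_{\tau_j})$ solves an equation of the
form \eqref{nmap} that satisfies \eqref{moment} and has an admissible nonlinearity. All
exponents are multiplied by $\E\tau_1$, and $V$ is unchanged.

Neutrality is also unchanged. Indeed, the vectors of $\R^d/V$ with bounded $G$-orbit form
an invariant subspace, and a bounded linear group preserves an inner product. Thus, when
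$\gamma=0$, neutrality means that this subspace is nonzero. The subspace is the same for
$G$ and for $G^0$.

\section{Instability}\label{sec.instability}

In this section we prove part (b). It suffices to prove \eqref{escape} for a subsequence
of $(x_n)$. We may therefore assume that the law of $M$ is reduced, and we may group the
maps in blocks of a fixed length. We also take $H\ge N(M)$.

Let $\bar x$ be the orthogonal projection of $x$ on $V^\perp\cong\R^d/V$. Bars over
matrices denote the induced maps of this quotient. By \eqref{FKH} and uniform
integrability,
$$
m^{-1}\E\log|\bar S_mv|\to\gamma
$$
for each unit $v\in V^\perp$. The convergence is uniform in $v$. Otherwise the
Krylov--Bogolyubov construction would give a stationary measure $\pi$ on the unit sphere
with $\int\E\log|\bar Mv|\,d\pi\ne\gamma$. But this integral equals
$\int m^{-1}\E\log|\bar S_mv|\,d\pi$ for every $m$, and the latter tends to $\gamma$.

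Consequently, after grouping, there are $\beta\in(0,1/20]$ and $\kappa\in(0,1)$ such that
for all unit $v\in V^\perp$
\begin{align}
\E\big[\log\|M|_V\|-(1-\beta)\log|\bar Mv|+\kappa\log H\big]&\le-\kappa
&&\mbox{if }V\ne\{0\},\label{gap}\\
\E\log|\bar Mv|&\ge2\kappa&&\mbox{if }\gamma>0.\label{expand}
\end{align}
We use this $\beta$ in the definition of $\cC$, and put
$$
b=\min\{\beta/20,\kappa/40\},\qquad \ell(x)=-\log|\bar x|,\qquad
p(L)=L^2\,\P\{\log H>bL/18\}+L^{-1}.
$$
Note that $p(L)\to0$ as $L\to\infty$.

The next lemma says that $\log\ell$ is a Lyapunov function over suitable time intervals.
The choice of the logarithm is familiar from Lamperti's recurrence criteria \cite{Lam}.

\begin{lem}\label{lem.block}
There are $c_*\in(0,1)$ and $L_0>2$ with the following property. For each $x_0\in\cC$
with $L:=\ell(x_0)\ge L_0$ there is a stopping time $1\le\tau\le L^2$, depending
measurably on $x_0$, such that the event
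$\cS=\{x_\tau\in\cC,\ L/2\le\ell(x_\tau)\le2L\}$ satisfies
\begin{equation}\label{block}
\P(\cS^c)\le p(L),\qquad \E\big[\log(\ell(x_\tau)/L);\ \cS\big]\le-c_* .
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b)]
Fix $L_*\ge L_0$ and $z_0=x_0\in\cC$. Apply Lemma~\ref{lem.block} repeatedly, and let
$z_i$ be the state after the $i$th application. Say that an application fails if its
event $\cS$ does not occur. Stop at the first failure, or as soon as $\ell(z_i)<L_*$.

Let $\Delta_i=\log(\ell(z_i)/\ell(z_{i-1}))$ if the $i$th application succeeds,
$\Delta_i=0$ if it fails, and $\Delta_i=-c_*$ if the procedure has already stopped. Then
$|\Delta_i|\le1$, and the conditional mean of $\Delta_i$ is at most $-c_*$. Hence
$\sum\Delta_i=-\infty$ a.s., and the procedure stops a.s.

By the Azuma--Hoeffding inequality, given the past, the sum of the next $k$ variables
$\Delta_i$ exceeds $-1$ with probability at most $Ce^{-ck}$. Use this at the first visit
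of $\log\ell(z_i)$ to an interval $[m,m+1)$. It follows that the expected number of
applications started in this interval is bounded, uniformly in $m$, $x_0$, and $L_*$. The
probability of a failure is therefore at most
$$
C\sum_{m\ge\log L_*-1}\Big(e^{2m+2}\,\P\{\log H>be^m/18\}+e^{-m}\Big).
$$
Since $\E\log^2H<\infty$, this tends to $0$ as $L_*\to\infty$. If there is no failure,
then $|x_n|>e^{-L_*}$ for some $n$. This proves \eqref{escape}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.block}]
Throughout, $L$ is large and the estimates are uniform in $x_0$. If $\gamma>0$, let
$n=\lfloor L^2\rfloor$. If $\gamma=0$, let $n\in[L,L^2]$ be given by
Lemma~\ref{lem.drift} below, applied to $\bar M$ and $v=\bar x_0/|\bar x_0|$. Its
hypotheses hold by \eqref{FKH} and because $M$ is not neutral. Put
$$
\tau=n\wedge\min\{k:\ |\ell(x_k)-L|>L/10\}.
$$

\emph{The probability of $\cS$.} Define
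$$
X_k=\log\frac{|\bar M_k\bar x_{k-1}|}{|\bar x_{k-1}|},\qquad
Y_k=\log\|M_k|_V\|-(1-\beta)X_k ,
$$
where a fixed unit vector replaces $\bar x_{k-1}$ if the latter vanishes. Let $\Omega_1$
be the event that for all $0\le j<k\le L^2$
\begin{equation}\label{good}
\log H_k\le bL/18,\qquad \sum_{i=j+1}^k(Y_i+\kappa\log H_i)\le bL .
\end{equation}
The second condition is omitted if $V=\{0\}$. Since $|Y_i+\kappa\log H_i|\le3\log H_i$,
\eqref{gap} and Lemma~\ref{lem.trunc} below give $\P(\Omega_1^c)\le p(L)$. We show that
$\Omega_1\subset\cS$.

Put $r_k=|x_k|/|\bar x_k|^{1-\beta}$, so that $r_0\le1$. We claim that on $\Omega_1$ one
has $r_k\le e^{2bL}$ for all $k\le\tau$. Suppose this holds up to some $k<\tau$. As
$|\bar x_k|\le e^{-0.9L}$ and $b\le1/400$,
$$
|x_k|^2\le e^{4bL}|\bar x_k|^{0.9}|\bar x_k|\le e^{-0.8L}|\bar x_k| .
$$
In particular $|x_k|\le1/H_{k+1}$, and \eqref{quad} yields
\begin{equation}\label{small-q}
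|q_{k+1}(x_k)|\le e^{-0.7L}|\bar x_k|/H_{k+1}\le e^{-1.6L}.
\end{equation}
Since $|\bar M_{k+1}\bar x_k|\ge|\bar x_k|/H_{k+1}$, it follows that
\begin{equation}\label{one-step}
|\ell(x_{k+1})-\ell(x_k)+X_{k+1}|\le2e^{-0.7L},\qquad
|\ell(x_{k+1})-\ell(x_k)|\le2\log H_{k+1}.
\end{equation}
If $V=\{0\}$, then $r_{k+1}=|x_{k+1}|^\beta\le1$. Otherwise $\|M_{k+1}|_V\|\ge1/H_{k+1}$,
and
$$
|x_{k+1}|\le\|M_{k+1}|_V\|\,|x_k|+2H_{k+1}|\bar x_k|
\le\|M_{k+1}|_V\|\big(|x_k|+2H_{k+1}^2|\bar x_k|\big).
$$
As $2H_{k+1}^2|\bar x_k|^\beta\le e^{-\beta L/2}$, we obtain
$$
r_{k+1}\le\exp\{Y_{k+1}+2e^{-0.7L}\}\big(r_k+e^{-\beta L/2}\big).
$$
Iterating and using \eqref{good}, we get
\begin{equation}\label{ratio}
r_{k+1}\le2e^{Y_1+\dots+Y_{k+1}}+2L^2e^{bL-\beta L/2}\le e^{2bL}.
\end{equation}
This proves the claim, and with it \eqref{small-q} and \eqref{one-step} for all $k<\tau$.

By \eqref{one-step}, $|\ell(x_\tau)-L|\le L/10+bL/9\le L/2$. Also
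$\sum_{k\le\tau}\log H_k\ge L/20$. This follows from $n\ge L$ if $\tau=n$, and from
\eqref{one-step} otherwise. If $V\neq\{0\}$, \eqref{good} now gives
$Y_1+\dots+Y_\tau\le-\kappa L/40$, and the first inequality in \eqref{ratio} gives
$r_\tau\le1$. Thus $\Omega_1\subset\cS$.

\emph{The drift for $\gamma>0$.} By \eqref{expand}, Lemma~\ref{lem.trunc} applies to the
variables $\kappa-X_k$. Together with \eqref{one-step}, it shows that
$$
\ell(x_\tau)-L\le1+bL-\kappa\tau
$$
with probability tending to one. Whether $\tau=n$ or $\tau<n$, this inequality forces
$\ell(x_\tau)<0.9L$. The second bound in \eqref{block} follows.

\emph{The drift for $\gamma=0$.} Let $\Omega$ be the event from Lemma~\ref{lem.drift}. On
$\Omega$ we have $\|\bar S_{k,j}\|\le e^{L/30}$ for $j\le k\le n$, and
$|\bar S_n\bar x_0|\ge e^{-31L/30}$. On $\Omega\cap\Omega_1$, variation of constants and
\eqref{small-q} give, for $k\le\tau$,
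$$
|\bar x_k-\bar S_k\bar x_0|\le e^{-1.5L},\qquad
|\bar S_{n,k}\bar x_k-\bar S_n\bar x_0|\le e^{-1.5L}.
$$
The first inequality implies $|\bar x_k|<e^{-0.9L}$. The second implies
$$
|\bar x_k|\ge e^{-L/30}\big(e^{-31L/30}-e^{-1.5L}\big)>e^{-1.1L}.
$$
Hence $\tau=n$ and $\ell(x_\tau)=L-\log|\bar S_nv|+o(1)$ on $\Omega\cap\Omega_1$. Since
$|\log(\ell(x_\tau)/L)|<1$ on $\cS$,
$$
\E\big[\log(\ell(x_\tau)/L);\cS\big]\le
\E\big[\log(1-L^{-1}\log|\bar S_nv|);\Omega\big]+\P(\Omega^c)+o(1).
$$
Lemma~\ref{lem.drift} completes the proof.
\end{proof}

We used the following bound, which is proved by the truncation method of Fuk and Nagaev.

\begin{lem}\label{lem.trunc}
Let $(Y_k)$ be adapted, with $\E(Y_k|\cF_{k-1})\le-\kappa<0$ and
$\E(Y_k^2|\cF_{k-1})\le K$. For $b>0$ and $L\ge L_1(\kappa,K,b)$,
$$
\P\Big\{\max_{k\le L^2}Y_k\le bL/6,\ \
\max_{0\le j<k\le L^2}(Y_{j+1}+\dots+Y_k)>bL\Big\}\le L^{-1}.
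$$
\end{lem}

\begin{proof}
Let $\tilde Y_k=\min\{Y_k,bL/6\}$ and $s=3(bL)^{-1}\log L$. Then
$e^{s\tilde Y_k}\le\sqrt L$, and Taylor's formula gives
$\E(e^{s\tilde Y_k}|\cF_{k-1})\le1-s\kappa+s^2K\sqrt L\le1$ for large $L$. By the maximal
inequality for nonnegative supermartingales, each $j$ contributes at most
$e^{-sbL}=L^{-3}$.
\end{proof}

\section{The linear equation}\label{sec.linear}

In this section $M$ satisfies \eqref{moment} and its law is reduced. Let $\cA$ be the
linear span of $G$, which is an algebra of matrices, and let
$$
Z_n=\max_{0\le j\le k\le n}\log\|S_{k,j}\| .
$$
Our aim is the following estimate.

\begin{lem}\label{lem.drift}
Suppose that $\gamma=0$, $V=\{0\}$, and no nonzero vector has a bounded $G$-orbit. Then
there is $c>0$ with the following property. For all large $L$ and every unit vector $v$,
there are an integer $n\in[L,L^2]$, which is a Borel function of $(v,L)$, and an event
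$\Omega\subset\{Z_n\le L/30,\ |S_nv|\ge e^{-L/30}\}$ such that
\begin{equation}\label{drift}
\E\big[\log(1-L^{-1}\log|S_nv|);\ \Omega\big]+\P(\Omega^c)\le-c .
\end{equation}
\end{lem}

To prove it, we will move $v$ close to a sum of irreducible subspaces by applying an
element of $\cA$. The next lemma controls the cost of this move. Its proof adapts
Furstenberg's argument with subspaces of minimal dimension (see
\cite[Chapter~III]{BL}). For semisimple groups, quantitative bounds of the type
\eqref{anti} are known \cite{BB}.

\begin{lem}\label{lem.compare}
As $t\to\infty$, $\P\{|S_nav|>t|S_nv|\}\to0$ uniformly in $n\ge0$, $v\ne0$, and
$a\in\cA$ with $\|a\|\le1$.
\end{lem}

\begin{proof}
For a linear subspace $U\subset\cA$ put $u_k(U)=\P\{S_k\in U\}$. We first show that
\begin{equation}\label{anti}
\lim_{k\to\infty}\ \sup_{U\ne\cA}u_k(U)=0 .
\end{equation}
We have $u_k(U)=\E\,u_{k-j}(S_j^{-1}U)$. Hence $\sup_{\dim U\le r}u_k(U)$ decreases in
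$k$ to a limit $m(r)$, and $m(0)=0$. Suppose that \eqref{anti} fails. Let $r<\dim\cA$ be
minimal with $m:=m(r)>0$, and choose $U_k$ of dimension $r$ with $u_k(U_k)\to m$.

For fixed $j$, the variable $u_{k-j}(S_j^{-1}U_k)$ is at most $m+o(1)$, and its mean
tends to $m$. So it exceeds $m/2$ with probability tending to one. Put
$l=\lceil3/m\rceil$. Since $m(r-1)=0$, Bonferroni's inequality shows that for large $k$
fewer than $l$ subspaces of dimension $r$ satisfy $u_{k-j}>m/2$. Thus, if
$g_1,\dots,g_l$ are independent copies of $S_j$, two of the subspaces $g_i^{-1}U_k$
coincide with probability tending to one.

Choose $s_k\in U_k\cap G$ and a linear functional $f_k$ that vanishes on $U_k$ but not on
$\cA$. The polynomial
$$
Q_k(g_1,\dots,g_l)=\prod_{i<i'}f_k\big(g_{i'}\operatorname{adj}(g_i)\,s_k\big)
$$
vanishes whenever such a coincidence occurs. No factor vanishes identically on $G^l$,
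because $G$ spans $\cA$. As $G^l$ is irreducible, $Q_k\not\equiv0$ on $G^l$.

The restrictions of the $Q_k$ to $G^l$ lie in a finite-dimensional space. After
normalization, a subsequence converges to a polynomial function $Q\not\equiv0$ on $G^l$.
For every $j$ we then have $Q(g_1,\dots,g_l)=0$ a.s. Since $\P\{M=I\}>0$, the support of
$S_j$ contains all products of at most $j$ elements of the support of $M$. Hence $Q$
vanishes on a Zariski dense subset of $G^l$. This contradiction proves \eqref{anti}.

Given $\eta>0$, fix $k$ for which the supremum in \eqref{anti} is less than $\eta$. There
is $t$ such that
$$
\P\{\|f\|\,\|S_k\|>t|f(S_k)|\}\le\eta\quad\mbox{for all linear maps }f:\cA\to\R^d .
$$
Otherwise, compactness and Fatou's lemma would give $f\ne0$ with
$\P\{f(S_k)=0\}\ge\eta$. For $n\ge k$, condition on $S_{n,k}$ and take $f(g)=S_{n,k}gv$.
Then $|S_nv|=|f(S_k)|$ and $|S_nav|=|f(S_ka)|\le\|f\|\,\|S_k\|$, so the probability in the
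lemma is at most $\eta$. For the finitely many $n<k$, use
$|S_nav|\le\|S_n\|\,\|S_n^{-1}\|\,|S_nv|$.
\end{proof}

We also need the central limit theorem of Benoist and Quint \cite[Theorem~1.1]{BQ}.
Assume \eqref{moment}, and suppose that the semigroup generated by the support of $M$ has
unbounded image in $PGL_d(\R)$ and is strongly irreducible, that is, it preserves no
finite union of proper nonzero subspaces. The theorem states that
$(\log\|S_n\|-n\gamma)/\sqrt n$ converges in law to a nondegenerate centered Gaussian
variable.

\begin{lem}\label{lem.clt}
\begin{enumerate}
\item[(i)] If $G$ acts irreducibly, then $(\log\|S_n\|-n\gamma)/\sqrt n$ and
$(\log|S_nv|-n\gamma)/\sqrt n$ converge in law to $\mathcal N(0,\sigma^2)$ for some
$\sigma\ge0$, uniformly in unit vectors $v$. If $\gamma=\sigma=0$, then $G$ preserves an
inner product.
\item[(ii)] If $\gamma\le0$, then $\limsup_n\P\{Z_n>t\sqrt n\}\le Ce^{-ct^2}$ for all
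$t>0$. Here irreducibility is not assumed.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $G$ is connected, the action is strongly irreducible. If the projective image
is unbounded, the claim for $\|S_n\|$ is the theorem just quoted. If it is bounded, then
$|\det M|^{-1/d}M$ preserves an inner product. The claim then follows from the classical
central limit theorem for $\log|\det S_n|$, and $\gamma=\sigma=0$ means that $|\det M|=1$
a.s.

By irreducibility, the map $a\mapsto av$ sends $\cA$ onto $\R^d$. By compactness of the
sphere, the standard basis vectors have preimages whose norms are bounded uniformly in
$v$. So Lemma~\ref{lem.compare} shows that $\log\|S_n\|-\log|S_nv|$ is tight, uniformly
in $n$ and $v$. This proves (i).

(ii) First let the action be irreducible. Multiplying $M$ by $e^{-\gamma}$ can only
increase $Z_n$, and it preserves the limit laws in (i) for $M$ and for $M^\top$. So we may
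use these limit laws with $\gamma=0$. There is then $K$ such that
$$
\P\{\log|S_mv|\ge-K\sqrt m\}\ge1/2\quad\mbox{for all }m\ge0,\ |v|=1,
$$
and the same holds for products of the transposed matrices.

We apply Ottaviani's argument twice. First, stop at the least $k$ for which
$\log\|S_{k,j}\|>t\sqrt n$ for some $j$, and apply the last bound to the image of a most
expanded vector. Then do the same for the products
$S_{n,j}^\top=M_{j+1}^\top\cdots M_n^\top$, with $j$ decreasing from $n$ to $0$. This gives
\begin{align*}
\P\{Z_n>t\sqrt n\}&\le2\,\P\Big\{\max_{j\le n}\log\|S_{n,j}\|>(t-K)\sqrt n\Big\}\\
&\le4\,\P\{\log\|S_n\|>(t-2K)\sqrt n\},
\end{align*}
and the bound follows from (i).

In general, choose an orthonormal basis in which $G$ is block triangular with irreducible
diagonal blocks. These blocks have nonpositive exponents. Let $Z_n'$ be the largest of
their variables $Z_n$. Split each $M_i$ into its block diagonal and strictly triangular
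parts, and expand $S_{k,j}$. Terms with $d$ or more strictly triangular factors vanish, so
$$
e^{Z_n}\le d\,\Big(2n\max_{i\le n}N(M_i)\Big)^{d}e^{dZ_n'} .
$$
By \eqref{moment}, $n^{-1/2}\max_{i\le n}\log N(M_i)\to0$ in probability. The general
case therefore follows from the irreducible one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.drift}]
Let $J$ be the Jacobson radical of $\cA$. Then $J^d=0$, and $\cA/J$ is semisimple. Hence
$$
\Sigma:=\{w:\ Jw=0\}=\Sigma_1\oplus\dots\oplus\Sigma_s
$$
with irreducible invariant subspaces $\Sigma_i$. By the hypotheses and
Lemma~\ref{lem.clt}(i), each $\Sigma_i$ has exponent zero and variance $\sigma_i^2>0$.
By equivalence of norms on $\R^d/\Sigma$,
\begin{equation}\label{socle}
\dist(y,\Sigma)\le C\max\{|ay|:\ a\in J,\ \|a\|\le1\}.
\end{equation}

Let $\theta_d\in(0,1/30)$ be a small constant, to be fixed below. Put
$\theta_{k-1}=\theta_k^5$, $J^0=\cA$, and
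$$
t_k=\max\{|av|:\ a\in J^k,\ \|a\|\le1\},\qquad 0\le k\le d .
$$
Then $t_0=1$ and $t_d=0$. Let $k\ge1$ be the first index with $t_k<e^{-\theta_kL}$. Write
$\theta=\theta_k$ and set
$$
n=\lceil\theta^4L^2\rceil .
$$
By the choice of $k$, there is $a\in J^{k-1}$ with $\|a\|\le1$ and
$|av|\ge e^{-\theta^5L}$. By \eqref{socle}, $\dist(av,\Sigma)\le Ct_k$. Thus
$$
av=w_1+\dots+w_s+z,\qquad w_i\in\Sigma_i,\qquad |z|\le Ce^{-\theta L},
$$
and $|w_i|\ge e^{-\theta^5L}/(2d)$ for some $i$. Fix this $i$, put
$\Lambda=\log(|S_nw_i|/|w_i|)$, and define
$$
\Omega=\{Z_n\le\theta L/4,\ \ |\Lambda|\le\theta L/4,\ \ |S_nav|\le L|S_nv|\}.
$$
The projection of $\Sigma$ onto $\Sigma_i$ commutes with $S_n$. Therefore, on $\Omega$,
$$
L|S_nv|\ge|S_nav|\ge c\,e^{\Lambda-\theta^5L}-Ce^{-3\theta L/4}.
$$
For large $L$ this gives
\begin{equation}\label{lower}
\log|S_nv|\ge\Lambda-2\theta^5L\ge-L/30\quad\mbox{on }\Omega .
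\end{equation}

Now let $L\to\infty$. There are finitely many pairs $(k,i)$, and for each pair the
following limits are uniform in $v$. By Lemma~\ref{lem.clt}(i), $\Lambda/L$ converges in
law to $\theta^2\sigma_i\xi$, where $\xi$ is standard normal. By
Lemmas~\ref{lem.compare} and~\ref{lem.clt}, $\limsup\P(\Omega^c)\le Ce^{-c/\theta^2}$,
with constants independent of $\theta$. By \eqref{lower}, the upper limit of the
left-hand side of \eqref{drift} is at most
$$
\E\Big[\log(1-\theta^2\sigma_i\xi+2\theta^5);\ |\sigma_i\xi|\le\frac1{4\theta}\Big]
+Ce^{-c/\theta^2}=-\frac{\sigma_i^2\theta^4}{2}+O(\theta^5).
$$
Choose $\theta_d$ so small that the last expression is at most $-\sigma_i^2\theta^4/4$
for all $i$ and all $\theta\le\theta_d$. Then \eqref{drift} holds for large $L$ with
$c=\theta_1^4\min_i\sigma_i^2/8$.
\end{proof}

\section{Stabilization}\label{sec.stabilization}

We now prove Theorem~\ref{thm.main}(c). Let $M$ be neutral, with $W$ as in
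Definition~\ref{df.neutral}. Its law is no longer assumed to be reduced.

For instability, take $q(x)=|x|^2Mx$ and $x_0\in W\setminus V$. At the $n$th step, the
invariant norm of the class of the trajectory in $W/V$ is multiplied by $1+|x_{n-1}|^2$.
Hence $|x_n|\to\infty$, however small $x_0$ is.

The stabilizing map does two things. It stores a record of the size of the other
components in $W/V$, where the linear dynamics does not erase it. It also deletes a
component once that component has become smaller than $|x|^2$.

Choose $G^0$-invariant subspaces $W=W_0\subsetneq\dots\subsetneq W_r=\R^d$, $r\ge0$, with
$G^0$-irreducible successive quotients. Let $\cU$ consist of $V$ and of all intersections
of subspaces of the form $gW_i$, $g\in G$. This family is finite, closed under
intersections, and permuted by $G$. Its members are $G^0$-invariant, and all of them
except $V$ contain $W$.

To each $U\in\cU\setminus\{V\}$ we attach a proper subspace $U^-\in\cU$. Put $W^-=V$. If
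$U\supsetneq W$, let $i$ be minimal with $U\subset W_i$, and put $U^-=U\cap W_{i-1}$. In
this case $U/U^-\cong W_i/W_{i-1}$ is $G^0$-irreducible.

For $A,B\in\cU$, fix a linear projection $P_{A,B}$ of $\R^d$ onto $A$ that maps $B$ onto
$A\cap B$. To obtain one, take a complement of $A\cap B$ in $B$ and extend it to a
complement of $A$. Fix also a unit vector $w\in W\setminus V$.

Let $A,B$ be uniform on $\cU$, let $\xi$ be uniform on $(0,1)$, and let $\zeta$ be uniform
on $(2,3)$. These variables are independent of each other and of $M$. Put
$$
\chi(t)=\min\Big\{1,\frac{(\zeta-t)^+}{3-\zeta}\Big\}.
$$
This random function is continuous, equals $1$ for $t\le1$, and vanishes for $t\ge3$. The
events $\{\chi(t)=1\}$ and $\{\chi(t)>0\}$ are $\{\zeta\ge(3+t)/2\}$ and $\{\zeta>t\}$, so
\begin{equation}\label{half}
\P\{\chi(t)=1\}\ge\tfrac12\,\P\{\chi(t)>0\}\quad\mbox{for every }t .
\end{equation}
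Define the following maps, each of which is set equal to $0$ at the origin:
\begin{align}
\Pi(x)&=x-\chi\big(\dist(x,A)/|x|^2\big)\,(x-P_{A,B}x),\nonumber\\
T(x)&=Mx+\xi\,\dist(x,W)^2\,w,\nonumber\\
F(x)&=\Big(1-\chi\big(N(M)^{-2}|x|^{-1}\big)\Big)\,T(\Pi(x)).\label{def-F}
\end{align}

Since $|x-P_{A,B}x|\le C\dist(x,A)$, we have $|\Pi(x)-x|\le C|x|^2$. Hence $F$ is
continuous, and $|F(x)-Mx|\le CN(M)|x|^2$ for $|x|\le N(M)^{-2}/3$. Thus $q(x)=F(x)-Mx$ is
admissible, with $H=CN(M)^2$. Further, $F(x)=0$ unless $N(M)<|x|^{-1/2}$. So there is a
nonrandom $C_0\ge1$ with
\begin{equation}\label{jump}
|F(x)|\le C_0|x|^{1/2}\quad\mbox{for all }x .
\end{equation}
The next lemma completes the proof of Theorem~\ref{thm.main}.

\begin{lem}\label{lem.stab}
For independent copies $F_n$ of the map \eqref{def-F}, the origin is stable in
probability.
\end{lem}

\begin{proof}
For $\dim V\le k\le d$, let $\cX_k$ be the union of the members of $\cU$ of dimension at
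most $k$, and put
$$
s_k=\inf_{\veps>0}\ \sup_{\delta>0}\ \inf_{x_0\in\cX_k,\,|x_0|\le\delta}
\P\Big\{\sup_{n\ge0}|x_n|\le\veps\Big\}.
$$
We have to show that $s_d=1$. If $x_0\in V$, then $|x_n|\le\|S_n|_V\|\,|x_0|$ for all
$n$, and these norms are a.s.\ bounded. So $s_{\dim V}=1$. In Steps 1--3 we prove that
$s_k\ge c\,s_{k-1}$ for $k>\dim V$.

\emph{Step 1: a single iteration.} For every $U\in\cU$,
\begin{equation}\label{strata}
T(z)\in MU\iff z\in U .
\end{equation}
For $U\supset W$ this holds because $T(z)-Mz\in W$. For $U=V$ it then follows because
$T=M$ on $W$. In particular, $\Pi(z)\in\cX_{k-1}$ implies $F(z)\in\cX_{k-1}$.

Let $z\in\cX_k\setminus\cX_{k-1}$ and $c_0=(4|\cU|)^{-1}$. We claim that
\begin{align}
\P\{F(z)\in\cX_{k-1}\}&\ge c_0\,\P\{F(z)\ne T(z)\},\label{touch}\\
\P\{F(z)\in\cX_{k-1}\}&\ge c_0\qquad\mbox{if }\dist(z,\cX_{k-1})\le|z|^2.\label{kill}
\end{align}
Let $U\ni z$ be a member of $\cU$ of dimension $k$. If $F(z)\ne T(z)$, then either the
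value of $\chi$ in \eqref{def-F} is positive, or $z\notin A$ and the value of $\chi$ in
$\Pi(z)$ is positive. By \eqref{half}, the first event has probability at most
$2\P\{F(z)=0\}$. The second has probability at most
$$
2|\cU|\ \P\big\{z\notin A,\ B=U,\ \chi(\dist(z,A)/|z|^2)=1\big\}.
$$
On the last event, $\Pi(z)\in A\cap U\subsetneq U$. This proves \eqref{touch}. For
\eqref{kill}, it suffices that $A$ be a nearest member of $\cU$ of dimension less than $k$.

\emph{Step 2: the trajectory without cutoffs.} Let $x_0\in U\setminus\cX_{k-1}$, where
$U\in\cU$ has dimension $k$. Put $y_0=x_0$ and $y_n=T_n(y_{n-1})$. By \eqref{strata},
$y_n\in\cX_k\setminus\cX_{k-1}$ for all $n$. Explicitly,
\begin{equation}\label{free}
y_n=S_nx_0+\sum_{j=1}^n\xi_j\dist(S_{j-1}x_0,W)^2\,S_{n,j}w .
\end{equation}
The sum vanishes if $U=W$, and it lies in $W\subset S_nU^-$ otherwise. Hence
$$
D_n:=\dist(y_n,S_nU^-)=\dist(S_nx_0,S_nU^-).
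$$
Let $\nu=\inf\{n\ge0:\ D_n\le|y_n|^2\}$. We show that there is $c_1>0$ such that, for
every $\delta>0$ and all sufficiently small $x_0$ as above,
\begin{equation}\label{chance}
\P\{D_n\le\delta\mbox{ for all }n<\nu\}\ge c_1 .
\end{equation}

Let $\tau_j$ be the times from \S\ref{sec.stability}, and let $R_j$ be the action of
$S_{\tau_j}$ on $U/U^-$. It is a product of i.i.d.\ matrices whose law is reduced,
satisfies \eqref{moment}, and has a nonpositive exponent. Put
$N_j=\prod_{\tau_j<i\le\tau_{j+1}}N(M_i)$. These variables are i.i.d.\ with
$\E\log^2N_j<\infty$, and
$$
D_{\tau_j}\le\|R_j\|D_0,\qquad D_n\le N_j\|R_j\|D_0\quad(\tau_j\le n\le\tau_{j+1}).
$$
If the exponent of $(R_j)$ is negative, then $\sup_jN_j\|R_j\|<\infty$ a.s. If $G^0$
preserves an inner product on $U/U^-$, as it does for $U=W$, then $D_n\le CD_0$ for all
$n$, because $G/G^0$ is finite. In both cases \eqref{chance} holds, since $D_0\le|x_0|$.

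In the remaining case $U\supsetneq W$, and $(R_j)$ has exponent zero and positive variance
by Lemma~\ref{lem.clt}(i). By both parts of that lemma, there are $t,c_2>0$ such that for
all large $m$
$$
\P\Big\{\log\|R_m\|\le-\sqrt m,\ \ \max_{j\le m}\log\|R_j\|\le t\sqrt m\Big\}\ge c_2 .
$$
Write $D_0=e^{-L}$. Take $m=\lfloor(L/2t)^2\rfloor$ and $l=\lceil21t\rceil$, and require
this event on $l$ consecutive blocks of length $m$. Then $\|R_j\|\le e^{L/2}$ for
$j\le lm$, and $\|R_{lm}\|\le e^{-10L}$ if $L$ is large. Also,
$\max_{j\le lm}N_j\le e^{L/4}$ with probability tending to one. With $n_*=\tau_{lm}$, we
conclude that
\begin{equation}\label{dip}
\max_{n\le n_*}D_n\le e^{-L/4},\qquad D_{n_*}\le e^{-10L}
\end{equation}
with probability at least $c_2^l-o(1)$ as $L\to\infty$.

The time $n_*$ and the event \eqref{dip} do not depend on the $\xi_j$, and $n_*\ge1$ on
this event. Since $G$ acts isometrically on $W/V$, we have $|gw|\ge c$ for all $g\in G$.
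Also $\dist(x_0,W)\ge D_0$. So the coefficient of $\xi_1$ in \eqref{free} has norm at
least $ce^{-2L}$. Given all the other variables, the probability that
$|y_{n_*}|<e^{-5L}$ is therefore at most $Ce^{-3L}$. If \eqref{dip} holds and
$|y_{n_*}|\ge e^{-5L}$, then $\nu\le n_*$. This proves \eqref{chance}.

\emph{Step 3: lowering the dimension.} Keep the notation of Step 2, and let
$$
\nu'=\nu\wedge\inf\{n\ge0:\ F_{n+1}(y_n)\ne T_{n+1}(y_n)\}.
$$
Then $x_n=y_n$ for $n\le\nu'$. Put $\delta'=C_0\delta^{1/4}$, take $|x_0|\le\delta'$, and
define
$$
\Omega_n=\Big\{\nu'\ge n,\ \max_{j\le n}|x_j|\le\delta'\Big\}\in\cF_n .
$$
On the event in \eqref{chance}, $|x_n|^2<D_n\le\delta$ for $n<\nu'$. By \eqref{jump},
$\Omega_n$ then holds for all finite $n\le\nu'$. Hence
$$
\P\Big(\bigcap_n\Omega_n\Big)+\sum_n\P(\Omega_n\cap\{\nu'=n\})\ge c_1 .
$$
Apply \eqref{kill} on $\{\nu=n\}$ and \eqref{touch} on $\{\nu>n\}$. This gives
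$$
\P(\Omega_n\cap\{x_{n+1}\in\cX_{k-1}\})\ge c_0\,\P(\Omega_n\cap\{\nu'=n\}).
$$
The events on the left are disjoint from each other and from $\bigcap_n\Omega_n$, because
$y_j\notin\cX_{k-1}$ for all $j$. So, with probability at least $c_0c_1$, the trajectory
stays in the ball of radius $\max\{\delta',C_0\sqrt{\delta'}\}$ either forever, or up to
and including its entrance into $\cX_{k-1}$. As $\delta$ is arbitrary, the strong Markov
property gives $s_k\ge c_0c_1s_{k-1}$. Therefore $s_d>0$.

\emph{Step 4: from $s_d>0$ to $s_d=1$.} Given $\veps,\eta>0$, choose $\delta\le\veps$ such
that $\P\{\sup_n|x_n|>\veps\}\le1-s_d+\eta$ whenever $|x_0|\le\delta$. Choose
$\veps'\le\delta$ with $C_0\sqrt{\veps'}\le\delta$. For small $x_0$, the trajectory leaves
the ball of radius $\veps'$ with probability at most $1-s_d+\eta$. By \eqref{jump}, its
norm at the exit time is at most $\delta$. The strong Markov property now yields
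$1-s_d\le(1-s_d+\eta)^2$. Letting $\eta\to0$ and using $s_d>0$, we get $s_d=1$.
\end{proof}

\section{Examples}\label{sec.examples}

\subsection{One-dimensional maps}

For $d=1$, $M$ is neutral if and only if $|M|=1$ a.s. The first example shows that
Theorem~\ref{thm.main}(b) is false under moments of order less than two, even for a
nonrandom $q$.

\begin{ex}\label{ex.sharp}
Let $m_j=\exp(-4^j)$, and let
$$
\P\{M=m_j\}=16^{-j}\quad(j\ge1),\qquad \P\{M=e^{5/14}\}=14/15 .
$$
Then $\E\log M=0$, $M$ is not neutral, and $\E|\log M|^p<\infty$ for every $p<2$. The
intervals $I_j=[m_j,m_j^{1/2}]$ are disjoint. Choose a continuous $\varphi$ with
$0\le\varphi(r)\le r$ and $\varphi=m_j$ on $I_j$. Put $q(x)=-\varphi(|x|)x$, so that
$|q(x)|\le x^2$. We claim that the origin is stable in probability.

While $|x_n|\le1$, we have $|x_{n+1}|\le2|x_n|$. So a trajectory that crosses $I_j$
upwards must visit $[m_j^{3/4},2m_j^{3/4}]$. Restart time at such a visit, with $j$ large,
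and let $\nu$ be the first $n$ with $M_n\le m_j$. Given $\nu$ and $M_\nu$, the variables
$\log(M_n-m_j)$, $n<\nu$, are i.i.d.\ with mean $O(4^{-j})$ and variance $O(j)$.

Put $n_j=\lfloor\eta16^j/j\rfloor$, where $\eta>0$ is a small constant. The event
$\{\nu\le n_j,\ M_\nu=m_j\}$ has probability at least $c/j$. Given this event,
Kolmogorov's inequality shows that, with probability at least $1/2$, $|x_n|\in I_j$ for
all $n<\nu$. In that case $x_\nu=0$. Thus the trajectory is absorbed at the origin before
leaving $I_j$ with probability at least $c/(2j)$. Since $\sum1/j=\infty$, the strong
Markov property proves the claim.
\end{ex}

\begin{ex}\label{ex.sign}
Let $M=\pm1$ with equal probabilities, and let $q(x)=O(x^2)$ be nonrandom. Near the
origin,
$$
|x_n|=|x_{n-1}|+M_n\operatorname{sgn}(x_{n-1})\,q(x_{n-1})
$$
is a nonnegative martingale. Hence $\P\{\sup_n|x_n|>\veps\}\le|x_0|/\veps$ for small
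$\veps$. So for this neutral $M$, only a random nonlinearity can produce instability.
\end{ex}

\subsection{Maps in higher dimensions}

\begin{ex}
Consider the matrices \eqref{pair}. For both, $\gamma=0$ and $V=\{0\}$. The only
invariant line of $M$ is the first coordinate axis, since $at+b=t$ cannot hold a.s.\ for
any $t$. On this axis $M$ is not an isometry, so $M$ is not neutral. The origin is
therefore unstable for every admissible $q$.

On the other hand, $M^\top$ fixes the second basis vector. It is neutral and can be
stabilized. For each $n$, the norm $\|S_n\|$ has the same law in the two cases, so these
laws do not determine the answer.
\end{ex}

\begin{ex}
Following \cite{HM}, perturb an invertible matrix $A$ of spectral radius $1+\epsilon$ by
scalar noise. Let $M=(1+\sigma\xi)A$, where $\xi$ is standard normal and $\sigma>0$. Then
\eqref{moment} holds, and a.s.\ $M$ has no eigenvalue of modulus one. By
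Corollary~\ref{cor.iff}, in every dimension and for every admissible $q$, the origin is
stable in probability if and only if
$$
\log(1+\epsilon)+\E\log|1+\sigma\xi|<0 .
$$
For small $\epsilon$ and $\sigma$, the boundary of this region is
$\sigma^2=2\epsilon+o(\epsilon)$. On the boundary itself, no admissible nonlinear damping
makes the origin stable in probability.
\end{ex}

\end{document}
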